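\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Guarantees for Concept Alignment by a Single Projection:\\
the Group Lasso without Oracle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept-based model is only interpretable if its concepts mean what they are
supposed to mean. Fokkema, van Erven and Magliacane give a finite-sample
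guarantee of this kind: with few labels, the Group Lasso matches each concept to
the right learned causal variable and estimates the map between them. Their proof
rests on an oracle inequality, a restricted eigenvalue bound and the optimality
conditions of the Group Lasso. In this paper, we give a short, self-contained
proof that needs none of these. We show that projecting a fit onto the features
of the correct variable strictly lowers the objective whenever any other variable
is in use. This yields the full theorem, including its version for blocks of
unequal size, with a smaller constant. For blocks of equal size and suitable
regularization, the same argument allows any canonical correlation below one.
\end{abstract}

\section{Introduction}

Predictions are easier to inspect when they are expressed through concepts that
people understand. Concept bottleneck models \citep{koh2020} are built on this
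idea, but concept labels are costly, and correlated concepts are easily confused
with each other. \citet{fokkema2025} address both problems by first applying
causal representation learning \citep{scholkopf2021}, and then using the Group
Lasso \citep{yuan2006} to align the learned variables with the concepts. Their
main theorem bounds the error of this alignment for a finite number of labels.

The proof of that theorem follows the general theory of group-sparse regression.
It imports a restricted eigenvalue bound, an oracle inequality and a chi-square
tail bound, and combines them with the Karush--Kuhn--Tucker (KKT) conditions and
an entrywise analysis of the covariance matrix. The alignment problem, however,
has more structure than this theory uses: each concept depends on just one
group of features, and that group is orthonormal.

In this paper, we use this structure to prove the theorem by one comparison of
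objective values. Given any coefficient vector, we project its fit onto the span
of the correct group. The penalty drops by an amount proportional to the size of
the wrong groups, while the squared loss rises by at most the noise level times
that size. A minimizer therefore uses no wrong groups, and what remains is a
quadratic problem in one real variable. The only tools are the triangle,
Cauchy--Schwarz and Markov inequalities, and no result from the literature is
assumed.

We recover the theorem with its original hypotheses, regularization parameter and
confidence level (Thm.~\ref{thm:main}). The argument also gives more
(Thm.~\ref{thm:general}): the wrong groups are exactly zero, the constant
$1+\frac{24}{7(a-1)}$ in the error bound improves to $\frac34$, and much stronger
correlations are allowed.

\section{Related Work}

The proof by \citet{fokkema2025} adapts Theorem~5.1 of \citet{lounici2011} and
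Chapter~8 of \citet{buhlmann2011}. A compact version of the same argument for the
ordinary Lasso is due to \citet{lounici2008}. One shows that the error lies in a
cone, bounds a restricted eigenvalue on that cone, deduces a bound on the sum of
the groupwise errors, and converts it into a bound on their maximum through the
KKT conditions. Cone invertibility factors \citep{ye2010,mitra2016} bypass the
restricted eigenvalue, but keep the cone and the KKT conditions. Our proof has
none of these steps.

A second line of work shows that wrong variables are excluded under exact
recovery or irrepresentable conditions \citep{tropp2006,wainwright2009}, with
extensions to groups by \citet{bach2008} and \citet{liu2008}. The usual
primal-dual witness proof solves a restricted problem, extends its subgradient,
checks strict dual feasibility, and then transfers the conclusion to all other
solutions. Alternatively, one can eliminate the active coefficients from the KKT
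system \citep[Lemmas~6.1 and~6.2]{vandegeer2009}. Our
condition~\eqref{eq:rho} and the projected noise in our proof are one-group
versions of objects from this literature, and Thm.~\ref{thm:general} could also
be reached by its methods. Our contribution is a more direct proof, which treats
all minimizers at once and involves no subgradients or dual variables.

The closest argument is the proof of exact recovery for noiseless basis pursuit
by \citet{tropp2004}, extended to blocks by \citet[Theorem~2]{eldar2010}. They
apply the pseudo-inverse of the correct columns to a competing representation of
the signal, and observe that its norm decreases. We take our comparison vector
from there. What we add is that the same vector handles the noisy, penalized
problem, because the increase in the loss is bounded by a linear function of the
wrong coefficients.

\section{Framework and Main Definitions}

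There are $d$ concepts $C_1,\ldots,C_d$ and $d$ learned variables
$M_1,\ldots,M_d$. Concept $C_i$ depends only on $M_{\pi(i)}$, for an unknown
permutation $\pi$. Variable $M_j$ is represented by $p_j$ features, whose values
on $n$ labelled examples form a matrix $\Phi_j\in\R^{n\times p_j}$. The design
$\Phi=[\Phi_1,\ldots,\Phi_d]$ is fixed, and coefficient vectors $\beta$ are split
accordingly into groups $\beta^j\in\R^{p_j}$. The labels of concept $i$ are
\begin{equation}\label{eq:model}
  \mathbf{C}_i=\Phi\bs_i+\epsilon_i,\qquad
  \epsilon_i\sim\mathcal{N}(0,\sigma^2I_n),\qquad
  (\bs_i)^j=0\ \text{ for } j\neq\pi(i),
\end{equation}
with $\sigma>0$. We write $\hS_{jj'}=\frac1n\Phi_j^\top\Phi_{j'}$. Following
\citet{fokkema2025}, we take each group to be standardized:
\begin{equation}\label{eq:standard}
  \hS_{jj}=I\qquad\text{for } j=1,\ldots,d.
\end{equation}
They also center the features, which we will not need. The Euclidean norm is
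$\|\cdot\|$, the operator norm is $\|\cdot\|_{\op}$, and
$\|\beta\|_{2,\infty}=\max_j\|\beta^j\|$. The smallest and largest group sizes
are $\pmin$ and $\pmax$.

\section{Alignment Guarantees for the Group Lasso}

In this section, we recall the estimator and state the results. The proofs are in
App.~\ref{app:proofs}, and the one tail bound they use is proved in
App.~\ref{app:prob}.

\paragraph{Method.}
For each concept, let $\hb_i$ be any minimizer of
\begin{equation}\label{eq:objective}
  L_i(\beta)=\tfrac1n\|\mathbf{C}_i-\Phi\beta\|^2
  +\lambda\sum_{j=1}^d\sqrt{p_j}\,\|\beta^j\|.
\end{equation}
Minimizers exist for $\lambda>0$, since $L_i$ is continuous and coercive. The
index $\pi(i)$ and the whole permutation are estimated by
\[
  \widehat{J}_i=\argmax_{j}\|\hb_i^j\|,\qquad
  \widehat{\pi}=\argmax_{\pi'}\sum_{i=1}^d\|\hb_i^{\pi'(i)}\|,
\]
where $\pi'$ ranges over all permutations. For $\delta\in(0,1)$, the
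regularization is measured against
\begin{equation}\label{eq:lambda0}
  \lambda_0=\frac{2\sigma}{\sqrt n}
  \sqrt{1+\sqrt{\frac{8\log(d/\delta)}{\pmin}}+\frac{8\log(d/\delta)}{\pmin}}.
\end{equation}

\paragraph{Theoretical Analysis.}
The original guarantee limits the correlations between groups entry by entry.

\begin{assumption}\label{as:entries}
For some $a>1$ and $\theta=\frac{1}{14a}\sqrt{\pmin/\pmax}$, all $j\neq j'$
satisfy
\[
  \max_t|(\hS_{jj'})_{tt}|\le\theta,\qquad
  \max_{t\neq t'}|(\hS_{jj'})_{tt'}|\le\frac{\theta}{\sqrt{p_jp_{j'}}}.
\]
\end{assumption}

\begin{theorem}[\citealp{fokkema2025}]\label{thm:main}
Suppose that \eqref{eq:model}, \eqref{eq:standard} and
Assumption~\ref{as:entries} hold. Let $\delta\in(0,1)$, $\lambda\ge4\lambda_0$
and $c=1+\frac{24}{7(a-1)}$. For each $i$, with probability at least
$1-\delta/d$, every minimizer of \eqref{eq:objective} satisfies
\begin{equation}\label{eq:main}
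  \|\hb_i-\bs_i\|_{2,\infty}\le c\lambda\sqrt{\pmax}.
\end{equation}
Whenever \eqref{eq:main} holds and $\|(\bs_i)^{\pi(i)}\|>2c\lambda\sqrt{\pmax}$,
we have $\widehat{J}_i=\pi(i)$.
\end{theorem}

For $p_1=\cdots=p_d=p$ this gives the main theorem in Section~4 of their paper.
(There the second bound in Assumption~\ref{as:entries} is also imposed for
$t=t'$, which is more restrictive.) For general $p_j$ it is the block version in
their Appendix~A. We obtain both from the following statement, which isolates
what the projection argument needs.

\begin{theorem}\label{thm:general}
Suppose that \eqref{eq:model} and \eqref{eq:standard} hold. Fix $i$, and let
$\rho\in[0,1)$ be such that
\begin{equation}\label{eq:rho}
  \sqrt{p_{\pi(i)}}\,\|\hS_{\pi(i)j}\|_{\op}\le\rho\sqrt{p_j}
  \qquad\text{for all } j\neq\pi(i).
\end{equation}
Let $\delta\in(0,1)$ and $\lambda\ge2\lambda_0/(1-\rho)$. With probability at
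least $1-\delta/d$, every minimizer of \eqref{eq:objective} satisfies
\[
  \hb_i^j=0\ \text{ for all } j\neq\pi(i),\qquad
  \|\hb_i-\bs_i\|_{2,\infty}\le
  \Big(\frac\lambda2+\lambda_0\Big)\sqrt{p_{\pi(i)}}.
\]
\end{theorem}

Assumption~\ref{as:entries} implies \eqref{eq:rho} with $\rho=\frac12$, and this
choice gives \eqref{eq:main} with $\frac34$ in place of $c$. For groups of equal
size $p$, taking $\lambda=2\lambda_0/(1-\rho)$ shows that the error is at most
$E$ once
\[
  n\ge4\Big(\frac{2-\rho}{1-\rho}\Big)^2\,
  \frac{\sigma^2\big(p+\sqrt{8p\log(d/\delta)}+8\log(d/\delta)\big)}{E^2}.
\]
At $\rho=\frac12$ the leading factor is $36$, compared with $64c^2$ in the
original bound.

For equal sizes, \eqref{eq:rho} says that the canonical correlations between the
correct group and each other group are at most $\rho$. The requirement $\rho<1$
cannot be dropped. If $\|\hS_{\pi(i)j}\|_{\op}=1$, then $\Phi_{\pi(i)}u=\Phi_jv$
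for some unit vectors $u$ and $v$, so two different groups can generate the same
distribution of $\mathbf{C}_i$.

The guarantee for the full permutation follows as in the original paper.

\begin{corollary}\label{cor:perm}
Suppose that, for every $i$, the hypotheses of Theorem~\ref{thm:general} hold and
$\|(\bs_i)^{\pi(i)}\|>(\lambda/2+\lambda_0)\sqrt{p_{\pi(i)}}$. Then
$\widehat\pi=\pi$ with probability at least $1-\delta$. In particular, this holds
in the setting of Theorem~\ref{thm:main} if
$\|(\bs_i)^{\pi(i)}\|>2c\lambda\sqrt{\pmax}$ for every $i$.
\end{corollary}

\section{Conclusions and Discussion}

The finite-sample guarantee for concept alignment has a geometric explanation.
Whatever a wrong group contributes in the direction of the signal, the correct
group can contribute at a lower penalty. The rest of its contribution can only
fit noise. \citet{fokkema2025} found in experiments that their estimator
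tolerates far more correlation than their assumption permits, and
Thm.~\ref{thm:general} is in line with this finding.

The argument relies on the signal lying exactly in the span of one standardized
group, which is the model of the original theorem. It does not replace oracle
inequalities for general or approximately sparse signals. We have not optimized
the dependence on $\rho$, and we do not treat the separate asymptotic result that
\citet{fokkema2025} give for their kernelized estimator.

\appendix

\section{Proofs for the Alignment Guarantees}\label{app:proofs}

Fix $i$ and write $s=\pi(i)$ and $b^\star=(\bs_i)^s$. Rescale the data as
$U_j=\Phi_j/\sqrt n$, $y=\mathbf{C}_i/\sqrt n$ and $w=\epsilon_i/\sqrt n$. Then
each $U_j$ has orthonormal columns, $y=U_sb^\star+w$, and the loss in
\eqref{eq:objective} is $\|y-\sum_jU_j\beta^j\|^2$. Let $Q=I-U_sU_s^\top$ be the
projection onto the orthogonal complement of the columns of $U_s$.

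\begin{proof}[Proof of Theorem~\ref{thm:general}]
Set $\xi_s=U_s^\top w$, and $\xi_j=U_j^\top Qw$ for $j\neq s$. These are centered
Gaussian vectors with covariance at most $(\sigma^2/n)I$. By
Lemma~\ref{lem:noise}, with probability at least $1-\delta/d$,
\begin{equation}\label{eq:event}
  \|\xi_j\|<\lambda_0\sqrt{p_j}\qquad\text{for all } j.
\end{equation}
We work on this event.

\emph{The wrong groups vanish.} Given any $\beta$, define $\tb$ by
\[
  \tb^s=\beta^s+\sum_{j\neq s}\hS_{sj}\beta^j,\qquad
  \tb^j=0\ \text{ for } j\neq s.
\]
The triangle inequality and \eqref{eq:rho} give
$\sqrt{p_s}\|\tb^s\|\le\sqrt{p_s}\|\beta^s\|
+\rho\sum_{j\neq s}\sqrt{p_j}\|\beta^j\|$. So the penalty of $\beta$ exceeds that
of $\tb$ by at least $(1-\rho)\lambda\sum_{j\neq s}\sqrt{p_j}\|\beta^j\|$.

The residual $r=y-U_s\tb^s$ of $\tb$ satisfies $Qr=Qw$. Since
$U_j=U_s\hS_{sj}+QU_j$, the residual of $\beta$ is $r-h$, where
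$h=\sum_{j\neq s}QU_j\beta^j$. The two losses therefore differ by
\[
  \|r-h\|^2-\|r\|^2\ \ge\ -2\langle r,h\rangle
  \ =\ -2\sum_{j\neq s}\langle\xi_j,\beta^j\rangle.
\]
Adding the two differences and applying Cauchy--Schwarz, we find
\begin{equation}\label{eq:key}
  L_i(\beta)-L_i(\tb)\ \ge\
  \sum_{j\neq s}\Big((1-\rho)\lambda\sqrt{p_j}-2\|\xi_j\|\Big)\|\beta^j\|.
\end{equation}
Every bracket is strictly positive, by \eqref{eq:event} and
$(1-\rho)\lambda\ge2\lambda_0$. If $\beta$ is a minimizer, the left-hand side is
at most zero, so $\beta^j=0$ for all $j\neq s$.

\emph{The correct group is accurate.} Let $z=U_s^\top y=b^\star+\xi_s$ and
$\tau=\lambda\sqrt{p_s}/2$. Since $\|y-U_sb\|^2=\|Qy\|^2+\|z-b\|^2$, the
remaining group $\hb_i^s$ minimizes $\|z-b\|^2+2\tau\|b\|$ over $b$. This is the
familiar soft-thresholding problem. If $z=0$, its solution is $0$. Otherwise, the
best $b$ of norm $t$ is $tz/\|z\|$, and $(\|z\|-t)^2+2\tau t$ is minimized over
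$t\ge0$ only at $t=\max\{\|z\|-\tau,0\}$. In both cases $\|\hb_i^s-z\|\le\tau$,
and hence
\[
  \|\hb_i-\bs_i\|_{2,\infty}=\|\hb_i^s-b^\star\|\le\tau+\|\xi_s\|
  \le\Big(\frac\lambda2+\lambda_0\Big)\sqrt{p_s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j\neq s$. By Assumption~\ref{as:entries}, the diagonal part of $\hS_{sj}$
has operator norm at most $\theta$, and the remaining part has Frobenius norm at
most $\theta$. Thus
\[
  \sqrt{p_s}\,\|\hS_{sj}\|_{\op}\le2\theta\sqrt{\pmax}
  =\frac{\sqrt{\pmin}}{7a}\le\tfrac12\sqrt{p_j}.
\]
As $\lambda\ge4\lambda_0$, Theorem~\ref{thm:general} applies with $\rho=\frac12$.
It bounds the error by $\frac34\lambda\sqrt{p_s}\le c\lambda\sqrt{\pmax}$, which
proves \eqref{eq:main}. If \eqref{eq:main} holds and
$\|b^\star\|>2c\lambda\sqrt{\pmax}$, then
$\|\hb_i^s\|>c\lambda\sqrt{\pmax}\ge\|\hb_i^j\|$ for all $j\neq s$, so
$\widehat{J}_i=s$.
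\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
By a union bound, the conclusion of Theorem~\ref{thm:general} holds for all $i$
with probability at least $1-\delta$. The lower bound on the signal then gives
$\hb_i^j\neq0$ if and only if $j=\pi(i)$. So $\pi$ is the only maximizer in the
definition of $\widehat\pi$. The last claim is the case $\rho=\frac12$, where
$\lambda/2+\lambda_0\le\frac34\lambda<2c\lambda$.
\end{proof}

\section{A Gaussian Tail Bound}\label{app:prob}

The following is a standard Chernoff bound. It does not require the vectors to be
independent.

\begin{lemma}\label{lem:noise}
Let $\xi_j\in\R^{p_j}$, $j=1,\ldots,d$, be centered Gaussian vectors with
covariance at most $(\sigma^2/n)I$. Let $\delta\in(0,1)$, and let $\lambda_0$ be
as in \eqref{eq:lambda0}. Then \eqref{eq:event} holds with probability at least
$1-\delta/d$.
\end{lemma}

\begin{proof}
In an eigenbasis of its covariance, $\sqrt n\,\xi_j/\sigma$ has independent
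coordinates $Z_k\sim\mathcal{N}(0,v_k)$ with $v_k\le1$, and
$\mathbb{E}\,e^{Z_k^2/4}=(1-v_k/2)^{-1/2}\le\sqrt2$. By \eqref{eq:lambda0} and
$p_j\ge\pmin$, we have $n\lambda_0^2p_j/(4\sigma^2)\ge p_j+8\log(d/\delta)$.
Markov's inequality for $\exp\big(n\|\xi_j\|^2/(4\sigma^2)\big)$ now gives
\[
  \mathbb{P}\big(\|\xi_j\|\ge\lambda_0\sqrt{p_j}\big)
  \le2^{p_j/2}e^{-p_j}(\delta/d)^8\le\delta/d^2.
\]
Summing over $j$ completes the proof.
\end{proof}

\end{document}
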